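# Multiperiod Portfolio Optimization with Predictability and General Transaction Costs: The Exact Limit for Many Generically Correlated Assets

Claude

*Autonomous unpublished manuscript*

**Abstract**

We characterize exactly, as the number of risky assets grows, the optimal policy of a finite-horizon mean-variance investor who faces predictable price changes and convex transaction costs charged asset by asset. Proportional and power-law market impact costs are included. The covariance matrix has uniformly random eigenvectors and an arbitrary limiting spectrum, bounded above and away from zero. Forecasts combine independent asset-specific signals with Gaussian signals whose covariance is a function of the covariance matrix. We show that each holding solves a self-consistent single-asset problem in which risk is charged on revisions of the trading plan. Each eigenportfolio follows a linear rule perturbed by Gaussian noise. We also give a formula for the optimal utility per asset and a policy that approaches it.

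*Keywords:* Portfolio optimization, transaction costs, predictability, no-trade region, random matrices.

*JEL Classification:* G11, C61.

## 1 Introduction

An investor who pays proportional costs to trade one risky asset should keep her position inside a no-trade interval (Constantinides, 1979; Davis and Norman, 1990). With several assets, each position can be hedged with the others, but the hedges are themselves costly and must be planned in advance. Describing this tradeoff for many correlated assets has been a longstanding difficulty.

The available solutions each remove one source of the difficulty. Liu (2004) assumes that the assets are uncorrelated. Muthuraman and Kumar (2006) and Lynch and Tan (2010) allow correlation, but work numerically with two assets. Gârleanu and Pedersen (2013), hereafter G&P, allow many correlated assets and predictable price changes, but require quadratic costs. DeMiguel, Mei, and Nogales (2014), hereafter DMN, allow many correlated assets and general costs, but exclude predictability. They show that with proportional costs the investor trades once, to the boundary of a parallelogram.

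In this paper we keep correlation, predictability, and nonquadratic costs together, and let the number of assets tend to infinity with the horizon fixed. Our main restriction is that the correlations are *generic*: the eigenvectors of the covariance matrix are uniformly random. The eigenvalues may have any distribution on a compact subset of $(0,\infty)$, so the correlation structure need not be weak or of low rank.

Our contribution has three parts. The first is to identify the limit of the optimal policy and of its utility. Each asset is managed as if it stood alone, with two modifications. Its forecast receives a Gaussian perturbation, which includes the demand for hedging the other assets. Its variance is replaced by a family of matrices, one for each date at which the plan can be revised. These quantities solve a finite system of equations that does not involve the number of assets. Although trades in individual assets are nonlinear, positions in eigenportfolios respond linearly to their forecasts.

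The second is a policy that comes within any given distance of the optimal utility per asset in large markets. It uses a number of matrix-vector products per period that does not depend on the number of assets.

The third is to show that finitely many pervasive factors, such as a market factor, can be added at the price of finitely many extra equations.

The closest work in finance is Emschwiller, Petit, and Bouchaud (2019), who study a mean-field approximation for linear costs, independent Ornstein–Uhlenbeck signals, and one common factor. Our results are rigorous and cover a full spectrum of correlations. Brokmann, Itkin, Muhle-Karbe, and Schmidt (2025) find numerically that calibrated linear rules perform well under nonlinear impact. Brown and Smith (2011) evaluate heuristics with dual bounds, and Zhang and Jaillet (2025) compute multistage decisions by nested simulation. These methods do not describe the optimal policy or give a formula for its value.

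Our proof borrows from high-dimensional statistics. Bayati and Montanari (2012) characterize a convex optimum by means of a message-passing iteration. The iteration we use is of the type developed by Ma and Ping (2017) and Rangan, Schniter, and Fletcher (2019), and we analyze it by the conditioning method of Bolthausen (2014). With one period, our formulas are of the kind obtained for penalized regression by Gerbelot, Abbara, and Krzakala (2020). Loureiro et al. (2021) treat static vector-valued problems with Gaussian designs. What is new here is the requirement that decisions be adapted to information that arrives over time, which makes each asset's decision infinite-dimensional. We handle it by comparing the true and the conjectured policies on a sampled scenario tree, using the multipliers of Rockafellar and Wets (1976).

Section 2 sets out the model, and Section 3 gives the main result and the policy. Section 4 specializes to proportional and quadratic costs. Section 5 adds pervasive factors, and Section 6 concludes. All proofs are in Appendix A.

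## 2 General Framework

There are $N$ risky assets and $T$ periods. The investor chooses the vector of holdings $x_t$ using the information available at date $t$, to maximize

$$
E\sum_{t=1}^T\Big[(1-\rho)^t\Big(x_t^\top(m_t+\mu_t)-\frac\gamma2x_t^\top\Sigma x_t\Big)-(1-\rho)^{t-1}\kappa\|x_t-x_{t-1}\|_p^p\Big],\tag{1}
$$

where $1\le p\le2$ and $0\le\rho<1$. This is the objective of DMN with cost matrix $\Lambda=I$, except that expected price changes vary over time. They have an asset-specific part $m_t$ and a correlated part $\mu_t$.

Multiply $x_t$ by $\sqrt{\gamma(1-\rho)^t}$ and the forecasts by $\sqrt{(1-\rho)^t/\gamma}$. After division by $N$, objective (1) becomes a special case of $E\,J_N(x)$, where

$$
J_N(x)=\frac1N\Big[\sum_{t=1}^T\Big(x_t^\top\mu_t-\frac12x_t^\top\Sigma x_t\Big)-\sum_{i=1}^N\ell(x^i,\xi^i)\Big].\tag{2}
$$

Here $x^i\in\mathbb R^T$ is the path of holdings in asset $i$, and $\xi^i=(\xi^i_1,\dots,\xi^i_T)$ is that asset's own information. The function $\ell$ is transaction costs minus gains from the asset-specific forecast. We work with (2) from now on.

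To describe how forecasts and plans change over time, let

$$
\mathcal D=\mathbb R^T\times\mathbb R^{T-1}\times\dots\times\mathbb R .
$$

Block $r$ of $d\in\mathcal D$ is $d_r=(d_{r,r},\dots,d_{r,T})$, the revision made at date $r$ to periods $r,\dots,T$. The path that results from all revisions is $Sd$, with $(Sd)_t=\sum_{r\le t}d_{r,t}$. Block-diagonal matrices on $\mathcal D$ always refer to these blocks. In an array with $N$ rows, $N\times N$ matrices mix the rows, whereas $S$ and matrices on $\mathcal D$ act within each row.

**Assumption 1.**

1. *$\Sigma=O^\top\operatorname{diag}(\lambda_1,\dots,\lambda_N)O$, where $O$ is uniformly distributed on the orthogonal group. The eigenvalues are deterministic and lie in $[\lambda_-,\lambda_+]$, with $0<\lambda_-<\lambda_+$. Their empirical distribution converges weakly to $\nu$.*
2. *The $\xi^i$ are independent copies of a process $\xi$ with values in a Borel space.*
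3. *$\mu=O^\top S\zeta$, where the rows $\zeta^j\sim\mathcal N(0,Z(\lambda_j))$ are independent and $Z(\lambda)$ is block-diagonal and continuous in $\lambda$. The objects $O$, $(\xi^i)$, and $\zeta$ are independent.*
4. *$\ell$ is measurable, finite, and convex in $x$, with $E|\ell(0,\xi)|<\infty$. Its subgradients $s$ satisfy $|s|\le c|x|+a(\xi)$, where $c$ is a constant and $Ea(\xi)^2<\infty$.*

At date $t$ the investor knows $O$ and all $\xi^i_r$ and $\zeta^j_r$ with $r\le t$. We write $x^N$ for her optimal square-integrable policy, which is unique by strong concavity.

The asset-specific signals need not be Gaussian or Markovian, and $\xi_1$ may include the starting position. Part 4 holds for (1) when forecasts and starting positions are square-integrable. It also allows bounded stochastic spreads, convex holding costs, and sums of power costs. Taking $Z(\lambda)$ proportional to $\lambda$ gives forecasts that covary like prices, and $Z=0$ is allowed.

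## 3 General Transaction Costs

### 3.1 The single-asset problem

Let $R\succeq\lambda_-I$ and $H\succeq0$ be block-diagonal, and let $h\sim\mathcal N(0,H)$ be independent of $\xi$. Consider an investor in one asset who observes $(\xi_r,h_r)$ at date $r$, and write $E_r$ for her conditional expectation. The revisions $d=d(x)$ of an adapted policy $x$ are

$$
d_{1,t}=E_1x_t,\qquad d_{r,t}=E_rx_t-E_{r-1}x_t\quad(2\le r\le t),
$$

so that $x=Sd$. She solves

$$
u(R,H)=\max_x\;E\Big[h^\top d-\frac12d^\top Rd-\ell(x,\xi)\Big].\tag{3}
$$

We denote the unique solution by $X(\xi,h)$.

The spectrum enters through three scalar functions. Put $\bar v=\int\lambda^{-1}d\nu$. For $0<v\le\bar v$, let $\Gamma(v)\ge0$ solve $\int(\lambda+\Gamma)^{-1}d\nu=v$, and define

$$
\mathsf R(v)=\frac1v-\Gamma(v),\qquad 
\mathsf M(\lambda,v)=\frac1{v(\lambda+\Gamma(v))},\qquad 
\mathsf F(\lambda,v)=(\mathsf R(v)-\lambda)\mathsf M(\lambda,v).\tag{4}
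$$

At $v=0$ we use the limits $\mathsf R=\int\lambda\,d\nu$ and $\mathsf M=1$. In the language of free probability, $\mathsf R(v)$ is the R-transform of $\nu$ at $-v$.

Given a symmetric block-diagonal matrix $V$ with $0\preceq V\preceq\bar vI$, we apply these functions to its eigenvalues and write

$$
R=\mathsf R(V),\qquad M_\lambda=\mathsf M(\lambda,V),\qquad F_\lambda=\mathsf F(\lambda,V).
$$

Let $d$ be the revisions of the solution of (3), and put $w=d-Vh$ and $P=E[ww^\top]$. We call $(V,H)$ a *consistent pair* if

$$
E[dh^\top]=VH,\qquad H=\int\big(F_\lambda PF_\lambda+M_\lambda Z(\lambda)M_\lambda\big)\,d\nu(\lambda).\tag{5}
$$

The first equation says that $V$ is the average response of the plan to the perturbation $h$. The second gives the covariance of the perturbation that the rest of the market generates.

**Proposition 1.** *Under Assumption 1, a consistent pair exists.*

### 3.2 The optimal policy

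**Theorem 1.** *Let Assumption 1 hold, fix $T$, and let $(V,H)$ be any consistent pair. On an enlarged probability space there are, for each $N$, independent vectors $h^i\sim\mathcal N(0,H)$ that are independent of $(\xi^i)$, and independent vectors $\eta^j\sim\mathcal N(0,P)$ that are independent of $\zeta$, such that as $N\to\infty$:*

1. *The holdings follow the single-asset policy:*
$$
\frac1NE\sum_{i=1}^N\big|x^{N,i}-X(\xi^i,h^i)\big|^2\to0.
$$

2. *The positions in the eigenportfolios follow a linear rule:*
$$
\frac1NE\sum_{j=1}^N\big|(Ox^N)^j-SM_{\lambda_j}(V\zeta^j+\eta^j)\big|^2\to0.
$$

3. *The realized utility per asset $J_N(x^N)$ converges in $L^1$ to*
$$
U=u(R,H)-\frac12\operatorname{tr}(VH)+\frac12\int\operatorname{tr}\big(VM_\lambda Z(\lambda)\big)\,d\nu(\lambda).\tag{6}
$$

We make three remarks. First, Part 1 determines the limiting joint distribution of an asset's signals, holdings, and trades, and hence its average turnover and costs. We do not claim that the consistent pair is unique, but the theorem shows that all consistent pairs give the same distribution and the same $U$.

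Second, every eigenvalue of $R$ lies between the harmonic and the arithmetic mean of $\nu$ (Lemma 1). In a large market, the arithmetic mean is the variance of an unhedged asset. The harmonic mean is the variance left after a costless hedge with all other assets. Thus $R$ measures the risk that remains when the hedges are costly. There is a separate block $R_r$ for each date because the available hedges depend on when a position becomes known.

Third, the theorem describes the optimum over all adapted policies. Nothing is assumed about its form, and the independence across assets is a conclusion.

### 3.3 Computing the trades

Call a function of $(\xi,h)$ *nonanticipative* if its date-$r$ block or coordinate depends only on the arguments dated $r$ or earlier. Given such functions $f^0,\dots,f^n$, applied asset by asset, draw the rows of $\tilde h^0$ independently from $\mathcal N(0,H)$ and set

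$$
(O\tilde h^{l+1})^j=F_{\lambda_j}\big(Of^l(\xi,\tilde h^l)\big)^j+M_{\lambda_j}\zeta^j\quad(0\le l<n),\qquad \tilde x=f^n(\xi,\tilde h^n).\tag{7}
$$

Because $F_\lambda$ and $M_\lambda$ are block-diagonal, block $r$ of every iterate can be computed at date $r$. Each period therefore takes at most $2nT$ products of $O$ or $O^\top$ with a vector.

**Theorem 2.** *Let Assumption 1 hold and fix $T$. For every $\varepsilon\in(0,1/2)$ there are $n=O(\log(1/\varepsilon))$ and nonanticipative functions $f^0,\dots,f^n$, Lipschitz in $h$ and independent of $N$, such that policy (7) satisfies*

$$
\liminf_{N\to\infty}E\,J_N(\tilde x)\ge U-\varepsilon .
$$

The functions $f^0,\dots,f^{n-1}$ approximate $w$, and $f^n$ approximates $X$. They depend only on the single-asset problem. We do not bound the effort needed to solve that problem.

## 4 Proportional and Quadratic Transaction Costs

### 4.1 Proportional costs

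Take $\rho=0$ and $\gamma=1$, so that $\ell=\sum_t(\kappa|x_t-x_{t-1}|-m_tx_t)$. Summing the optimality conditions in Lemma 2 over future periods shows that

$$
q_t=E_t\sum_{s\ge t}\Big(m_s+\big(S(h-Rd)\big)_s\Big)
$$

lies in $[-\kappa,\kappa]$. It equals $\kappa$ when the asset is bought and $-\kappa$ when it is sold. This is the counterpart, under predictability, of the inequalities that define the parallelogram of DMN. The $N$ coupled inequalities are replaced by one.

Without predictability, DMN show that the problem reduces to one period with a rescaled $\kappa$. For $T=1$, the solution of (3) is

$$
X=x_0+\frac{\operatorname{sign}(z)\,(|z|-\kappa)_+}{R},\qquad z=m+h-Rx_0 .
$$

If $H>0$, Gaussian integration by parts in (5) gives

$$
\Pr(|z|>\kappa)=VR=\int\frac{\lambda}{\lambda+\Gamma(V)}\,d\nu .
$$

The probability of trading thus determines the effective risk $R$. This risk moves from the unhedged variance when few assets trade to the fully hedged variance when all of them do.

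### 4.2 Quadratic costs

Let $\ell=\frac12x^\top Kx-m^\top x$ with $K\succeq0$ deterministic, and let $K_r$ be the submatrix of $K$ for periods $r,\dots,T$. Problem (3) then separates across blocks. A consistent pair is obtained from

$$
V_r=\int(\lambda I+K_r)^{-1}d\nu ,
$$

for which $\Gamma(V_r)=K_r$. In general, if $V_r$ is invertible, the date-$r$ revision in Part 2 of Theorem 1 equals

$$
\big(\lambda_jI+\Gamma(V_r)\big)^{-1}\big(\zeta^j_r+V_r^{-1}\eta^j_r\big).
$$

Under proportional or market impact costs, the investor therefore revises each eigenportfolio as a G&P investor would with quadratic cost matrix $\Gamma(V_r)$ and a noisy forecast. The matrices $\Gamma(V_r)$ are the quadratic costs implied by the true ones.

## 5 Model Robustness

Assumption 1 excludes factors whose variance grows with $N$. To include them, replace $\Sigma$ in the risk term of (2) by $\Sigma+BB^\top$. The rows of $B$ are $\beta(\xi^i_1)\in\mathbb R^k$, where $k$ is fixed and $E[\beta\beta^\top]$ is finite and positive definite.

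For $\pi=(\pi_1,\dots,\pi_T)\in\mathbb R^{k\times T}$, let $U(\pi)$ be the value (6) when $\ell$ is replaced by $\ell+\sum_tx_t\beta^\top\pi_t$.

**Corollary 1.** *Under Assumption 1, the optimal expected utility per asset with covariance matrix $\Sigma+BB^\top$ converges to $\min_\pi U(\pi)$. At a minimizer, the single-asset policy is factor neutral: $E[\beta X_t]=0$ for all $t$.*

## 6 Conclusions

For a fixed horizon and generic correlations, the portfolio problem with predictability and asset-by-asset convex costs has an exact many-asset limit. The limit is a single-asset problem, closed by the equations (5). Holdings follow its nonlinear solution, eigenportfolios follow a noisy linear rule, and the optimal utility is given by (6).

We have not obtained a rate of convergence in $N$, and the single-asset problem must generally be solved numerically. Structured eigenvectors, beyond finitely many factors, and hard portfolio constraints remain outside our results.

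## A Proofs of all results

We write $\|\cdot\|$ for the $L^2$ norm. For an array with $N$ rows, $\|A\|^2=N^{-1}E\sum_i|A^i|^2$. Constants $C$ do not depend on $N$, or on the integers $b$ and $n$ used below. Put $\theta=1-\lambda_-/\lambda_+\in(0,1)$.

### Preliminary lemmas

**Lemma 1.** *The functions $\mathsf R,\mathsf M,\mathsf F$ are continuous on $[\lambda_-,\lambda_+]\times[0,\bar v]$, and*

$$
\mathsf M=1+v\mathsf F,\qquad\int\mathsf F\,d\nu=0,\qquad \frac1{\bar v}\le\mathsf R\le\int\lambda\,d\nu,
$$

$$
0\le v-v^2\mathsf R,\qquad (v-v^2\mathsf R)\int\mathsf F^2d\nu\le\theta\mathsf R .\tag{A1}
$$

*Proof.* Let $v>0$. By definition, $\int\mathsf M\,d\nu=1$ and $\Gamma\mathsf M=1/v-\lambda\mathsf M$. Hence $\int\lambda\mathsf M\,d\nu=\mathsf R$ and $\int\mathsf F\,d\nu=0$. The identity $1/\mathsf M=1+v(\lambda-\mathsf R)$ gives $\mathsf M=1+v\mathsf F$. As $v\to0$, we have $\Gamma\to\infty$ and $\mathsf M\to1$ uniformly, which proves continuity.

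Since $\mathsf M$ is nonincreasing in $\lambda$ and $\lambda\mathsf M$ is nondecreasing, Chebyshev's association inequality gives $\mathsf R\le\int\lambda\,d\nu$ and $1=\int\lambda^{-1}(\lambda\mathsf M)\,d\nu\le\bar v\mathsf R$.

Finally, $v-v^2\mathsf R=v^2\Gamma\ge0$, and

$$
v^2\Gamma\int\mathsf F^2d\nu=\Gamma\Big(\int\mathsf M^2d\nu-1\Big)=\mathsf R-\int\lambda\mathsf M^2d\nu\le\mathsf R-\lambda_-\le\theta\mathsf R .
$$

The case $v=0$ follows by continuity. $\square$

Call a $\mathcal D$-valued random vector $f$ a *revision process* if $f_r$ is known at date $r$ and $E_{r-1}f_r=0$ for $r\ge2$. For such $f$ and adapted $x$,

$$
E[f^\top d(x)]=E[(Sf)^\top x].\tag{A2}
$$

In particular, $\|d(x)\|=\|x\|$. Two revision processes are uncorrelated across different blocks. Since $h$, $d$, and $w$ are revision processes, $E[dh^\top]$ and $P$ are block-diagonal.

**Lemma 2.**

1. *An adapted $x$ solves (3) if and only if there is $s\in L^2$ with $s\in\partial\ell(x,\xi)$ almost surely and $E_ts_t=y_t$ for all $t$, where $y=S(h-Rd)$. The solution satisfies*
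$$
E[d^\top Rd]\le E[h^\top d]+\|a\|\,\|x\|.\tag{A3}
$$
2. *There are subgradients $s^i\in\partial\ell(x^{N,i},\xi^i)$ such that $e=s+\Sigma x^N-\mu$ satisfies $E_te_t=0$, where $E_t$ now conditions on the market information. Moreover, $\|x^N\|+\|e\|\le C$.*

*Proof.* The functional $x\mapsto E\ell(x,\xi)$ is finite, convex, and continuous on $L^2$. Its subgradients are the square-integrable selections of $\partial\ell(x,\xi)$ (Rockafellar, 1968). The orthogonal projection onto adapted processes maps $s$ to $(E_ts_t)_t$. Together with (A2), these facts give both optimality conditions.

Monotonicity of $\partial\ell$ between $x$ and $0$ gives $s^\top x\ge-a|x|$. Thus $E[y^\top x]\ge-\|a\|\|x\|$, which is (A3). In Part 2 the same inequality gives $\lambda_-\|x^N\|\le\|\mu\|+\|a\|$. The bound on $e$ follows from Assumption 1.4. $\square$

**Lemma 3.** *Let $R\succeq\lambda_-I$ be block-diagonal, and suppose that the solution of (3) satisfies $E[dh^\top]=VH$ for a symmetric block-diagonal $V$. Let $h,h'$ be jointly Gaussian and independent of $\xi$, each with law $\mathcal N(0,H)$, and let the pairs $(h_r,h_r')$ be independent across $r$. Let $w,w'$ be the values of $d-Vh$ at $(\xi,h)$ and $(\xi,h')$. Then*

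$$
E\big[(w-w')^\top R(w-w')\big]\le\operatorname{tr}\big((V-VRV)D\big),\qquad D=\operatorname{Cov}(h-h').
$$

*Proof.* Write $\delta$ for the difference between unprimed and primed quantities. Adding the past of $h'$ to the investor's information does not change conditional expectations of functions of $(\xi,h)$, and conversely. Both optimality conditions therefore hold in the joint filtration. By monotonicity and (A2),

$$
0\le E[\delta s^\top\delta x]=E[\delta y^\top\delta x]=E[(\delta h-R\,\delta d)^\top\delta d].\tag{A4}
$$

The residual from regressing $\delta h$ on $h$ is independent of $(\xi,h)$, so $E[d\,\delta h^\top]=V\operatorname{Cov}(h,\delta h)$. This holds for singular $H$ as well, because the range of $\operatorname{Cov}(h,\delta h)$ is contained in that of $H$. Subtracting the same identity for $h'$ gives $E[\delta d\,\delta h^\top]=VD$. Hence

$$
E[\delta w^\top R\,\delta w]=E[\delta d^\top R\,\delta d]-\operatorname{tr}(VRVD),
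$$

and (A4) bounds the first term on the right by $\operatorname{tr}(VD)$. $\square$

### Proof of Proposition 1

Realize $h=Lg$, with $L=H^{1/2}$ and $g$ standard Gaussian. By Lemma 2, $X(\xi,h)$ remains optimal if the investor observes $g$. On this fixed probability space, strong concavity makes the solution continuous in $(R,H)$ for the $L^2$ norm.

**Step 1: the response matrix.** Suppose $H\succ0$, and set $V'=E[dh^\top]H^{-1}$. For a block-diagonal orthogonal matrix $\Omega$, the policy $X(\xi,L\Omega^\top g)$ is adapted and has the same risk and cost as the optimal one. Its linear term in (3) is $\operatorname{tr}(\Omega^\top LV'L)$. This must be maximal at $\Omega=I$, so $V'$ is symmetric.

Now apply Lemma 3 with $h'=L(g-2(g^\top\iota)\iota)$, where $\iota$ is a unit vector in one block. Then $D=4(L\iota)(L\iota)^\top$. Since $\iota$ is arbitrary, $V'RV'\preceq V'$, and hence $0\preceq V'\preceq R^{-1}$. If $R=\mathsf R(V)$, Lemma 1 gives $V'\preceq\bar vI$.

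**Step 2: a truncated fixed point.** Let $\mathcal T(V,H)\succeq0$ be the integral in (5). For $0<\epsilon\le1$ and $A>0$, consider the compact convex set of symmetric block-diagonal pairs with

$$
0\preceq V\preceq\bar vI,\qquad H\succeq\epsilon I,\qquad\operatorname{tr}(H-\epsilon I)\le A .
$$

The map

$$
(V,H)\mapsto\big(V',\ \epsilon I+\min\{1,A/\operatorname{tr}\mathcal T\}\,\mathcal T\big)
$$

is continuous and preserves this set. By Brouwer's theorem it has a fixed point.

**Step 3: removing the truncation.** At the fixed point, put $W=V-VRV\succeq0$. From $E[dh^\top]=VH$ and (A3),

$$
\operatorname{tr}(RP)=E[d^\top Rd]-\operatorname{tr}(VRVH)\le\operatorname{tr}(WH)+\|a\|\|x\|.
$$

Since $H\preceq I+\mathcal T$, inequality (A1) gives $\operatorname{tr}(WH)\le C+\theta\operatorname{tr}(RP)$. It follows that $\operatorname{tr}P\le C(1+\|x\|)$. We also have

$$
\operatorname{tr}\mathcal T\le C(1+\operatorname{tr}P),\qquad \|x\|^2=\operatorname{tr}P+\operatorname{tr}(VHV)\le C(1+\operatorname{tr}P).
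$$

Thus $\|x\|$ and $\operatorname{tr}\mathcal T$ are bounded independently of $\epsilon$ and $A$. For large $A$ the truncation is inactive, and $H=\epsilon I+\mathcal T$. Let $\epsilon\to0$ along a subsequence on which $(V,H)$ converges. By continuity, the limit satisfies (5). $\square$

### A coupling lemma

The next lemma is a form of the conditioning argument of Bolthausen (2014) and Rangan, Schniter, and Fletcher (2019). We prove it because we need exactly Gaussian outputs and cannot assume nondegenerate covariances.

Consider two *sides*, each consisting of $N$ independent rows of data, and a fixed finite sequence of *queries*. A query is a column on one side, computed row by row from that side's data and from the answers previously received there. Its *answer* is a column on the other side.

The answers on each side are centered, jointly Gaussian, iid across rows, and independent of the data and of the answers on the other side. Their covariance matrix is the limit of the Gram matrix, normalized by $1/N$, of the queries that produced them. We assume that all normalized inner products of queries and answers on the same side converge in $L^1$ to constants.

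**Lemma 4.** *Suppose that every query is asymptotically orthogonal to every answer on its own side. Then the answers can be coupled with a uniform orthogonal matrix $O$, independent of the data, so that $\|O\mathsf q-\hat{\mathsf q}\|\to0$ for each query $\mathsf q$ on the first side and its answer $\hat{\mathsf q}$. The same holds with $O^\top$ for queries on the second side.*

*Proof.* Apply Gram–Schmidt to the queries on each side, using the limiting inner products. A query with zero remainder is, up to $o(1)$, a combination of earlier queries, and its answer is the same combination of their answers. We may therefore assume that the queries on each side are asymptotically orthonormal. Each answer must then be a fresh standard Gaussian column.

Start with a uniform $O$ independent of the data. After $l$ queries we maintain orthonormal vectors $\alpha_1,\dots,\alpha_l$ on the first side and their images $\omega_m=O\alpha_m$. Conditionally on the past, $O$ is uniform subject to these $l$ constraints.

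For a new query $\mathsf q$ on the first side, let $\alpha_{l+1}$ be its normalized component orthogonal to $\alpha_1,\dots,\alpha_l$. If that component vanishes, take any unit vector orthogonal to them. Then $\omega_{l+1}=O\alpha_{l+1}$ is conditionally uniform on the unit sphere orthogonal to $\omega_1,\dots,\omega_l$. Set

$$
\hat{\mathsf q}=\chi\,\omega_{l+1}+\sum_{m\le l}g_m\omega_m ,
$$

where the $g_m$ are fresh standard normals and $\chi^2$ is a fresh chi-squared variable with $N-l$ degrees of freedom. This column is standard Gaussian and independent of the past, and $\hat{\mathsf q}/\sqrt N-\omega_{l+1}\to0$ in probability. Queries on the second side are treated symmetrically.

By induction, each $\alpha_m$ with $m\le l$ is asymptotically an earlier query or answer divided by $\sqrt N$. The orthogonality hypotheses therefore give $\mathsf q/\sqrt N-\alpha_{l+1}\to0$. Hence $|O\mathsf q-\hat{\mathsf q}|^2/N\to0$ in probability. The convergence holds in $L^1$ because $|\mathsf q|^2/N$ and $|\hat{\mathsf q}|^2/N$ are uniformly integrable. $\square$

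### Proof of Theorem 1

Fix integers $b,n\ge1$.

**Step 1: a scenario tree.** Take a tree whose root has depth $1$, whose leaves have depth $T$, and in which every other node, as well as the root when $T>1$, has $b$ children. For each asset independently, assign a draw of $\xi_1$ to the root. Assign to the children of each node conditionally independent draws of the next signal, given the signals along the path to that node. To each node $v$ of depth $r$, also assign an independent copy $\zeta_v$ of $\zeta_r$.

The same $O$ is used at all nodes. Every path from the root to a leaf then has the law of the market. Norms of arrays on the tree include an average over these paths.

**Step 2: a Gaussian iteration.** The first side of Lemma 4 consists of the assets. Its data are the signal trees and independent initial vectors $h^0_v\sim\mathcal N(0,H_r)$. The second side consists of the eigenportfolios, with data $\lambda_j$ and $\zeta^j_v$.

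Given $h^l$, evaluate the single-asset policy along each path. This produces a revision $d^l_v$ at each node. For $l=0,\dots,n$, make the following queries, using the depth-$r$ blocks of all matrices:

- On the first side, query $w_v^l=d_v^l-Vh^l_v$, and call the answer $\eta^l_v$.
- On the second side, query $\tau^{l,j}_v=F_{\lambda_j}\eta^{l,j}_v+M_{\lambda_j}\zeta^j_v$, and call the answer $h^{l+1}_v$.

We claim that, within a row, the families $(h^l_v)_l$ are independent across nodes, and that each $h^l_v$ has law $\mathcal N(0,H_r)$. Suppose that this holds up to index $l$.

If $v$ is not the root, then for $k\le l$ the vector $w^k_v$ has mean zero given all signals and perturbations outside the subtree rooted at $v$. Of two distinct nodes, at least one lies outside the subtree of the other. Thus the $w$'s at distinct nodes are uncorrelated, and so the $\eta$'s are independent across nodes. By the definition of the answers, for $k\le l$,

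$$
E\big[h_v^{l+1}(h_{v'}^{k+1})^\top\big]=\mathbf 1_{v=v'}\int\Big(F_\lambda E\big[w^l_v(w^k_v)^\top\big]F_\lambda+M_\lambda Z(\lambda)M_\lambda\Big)d\nu .\tag{A5}
$$

For $k=l$ and $v=v'$, this equals $H_r$ by (5). The answers are also independent of $h^0$, which proves the claim.

We next check the hypothesis of Lemma 4. On the first side, $E[w^l_v(h^k_{v'})^\top]=0$ in each of the three possible cases:

- If $v'$ lies outside the subtree of $v$, use the conditional mean of $w^l_v$.
- If $v'$ is a strict descendant of $v$, the two vectors are independent.
- If $v'=v$, regress $h^k_v$ on $h^l_v$ and use $E[wh^\top]=0$, which is the first equation in (5).

On the second side, $\tau$ is asymptotically orthogonal to every $\eta$, because $\int F_\lambda\,d\nu=0$ and $\zeta$ is independent of $\eta$. The required laws of large numbers hold: on the first side the rows are iid and square-integrable, and on the second they are independent Gaussians with covariances continuous in $\lambda_j$. Lemma 4 now yields

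$$
\|Ow^l-\eta^l\|\to0,\qquad\|Oh^{l+1}-\tau^l\|\to0 .\tag{A6}
$$

**Step 3: the iteration contracts.** Work along one path, and for $l\ge1$ put

$$
\Delta_l=E\big[(w^l-w^{l-1})(w^l-w^{l-1})^\top\big].
$$

By (A5), $\operatorname{Cov}(h^{l+1}-h^l)=\int F_\lambda\Delta_lF_\lambda\,d\nu$. Lemma 3 and (A1) give

$$
\operatorname{tr}(R\Delta_{l+1})\le\operatorname{tr}\Big(\Delta_l\int F_\lambda(V-VRV)F_\lambda\,d\nu\Big)\le\theta\operatorname{tr}(R\Delta_l).
$$

Since $\operatorname{tr}\Delta_1\le4\operatorname{tr}P$, it follows that $\|h^{n+1}-h^n\|\le C\theta^{n/2}$.

Drop the superscript $n$, and write $\approx$ for equality up to an error of norm at most $C\theta^{n/2}+o(1)$ as $N\to\infty$. Since $d=w+Vh$ and $M_\lambda=I+VF_\lambda$, (A6) implies, row by row,

$$
Oh\approx F_\lambda\eta+M_\lambda\zeta,\qquad Od\approx M_\lambda(\eta+V\zeta).\tag{A7}
$$

Now $(R-\lambda I)M_\lambda(\eta+V\zeta)+\zeta=F_\lambda\eta+M_\lambda\zeta$. Consequently, $h\approx Rd-\Sigma d+O^\top\zeta$. Setting $\hat x=Sd$ and $y=S(h-Rd)$, we obtain

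$$
\mu-\Sigma\hat x\approx y .\tag{A8}
$$

**Step 4: comparison with the true optimum.** Evaluate $x^N$, and the quantities $s$ and $e$ of Lemma 2, along every path of the tree. Let $\Pi$ be the orthogonal projection that averages the date-$t$ coordinate over the leaves below each node of depth $t$. Both $x^N$ and $\hat x$ are fixed by $\Pi$.

Condition on $O$ and on the data along the path to a node of depth $t<T$. The value of $(\Pi e)_t$ at that node is an average of $b$ independent centered terms, one for each child. Also $e_T=0$. Hence

$$
\|\Pi e\|\le\|e\|/\sqrt b\le C/\sqrt b .
$$

Let $\hat s$ be the subgradients of the single-asset solution, evaluated along each path. The same argument, conditioning instead on the signals and on $h$ along the path, gives $\|\Pi(\hat s-y)\|\le C/\sqrt b$. By (A8), the residual $\hat e=\hat s+\Sigma\hat x-\mu$ therefore satisfies

$$
\|\Pi\hat e\|\le C\big(b^{-1/2}+\theta^{n/2}\big)+o(1).
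$$

Monotonicity of $\partial\ell$ gives

$$
\lambda_-\|x^N-\hat x\|^2\le\langle e-\hat e,\,x^N-\hat x\rangle=\langle\Pi e-\Pi\hat e,\,x^N-\hat x\rangle ,
$$

where the inner product is the one associated with $\|\cdot\|$. We conclude that

$$
\|x^N-\hat x\|\le C\big(b^{-1/2}+\theta^{n/2}\big)+o(1).\tag{A9}
$$

Select one path uniformly at random, and let $b$ and $n$ tend to infinity sufficiently slowly with $N$. Then (A9) proves Part 1. Combined with (A7), it also proves Part 2.

**Step 5: the utility.** By Assumption 1.4, any two arrays $x,x'$ satisfy

$$
E|J_N(x)-J_N(x')|\le C(1+\|x\|+\|x'\|)\,\|x-x'\| .\tag{A10}
$$

It therefore suffices to evaluate $J_N(\hat x)$. Write

$$
\sum_t\Big(\hat x_t^\top\mu_t-\frac12\hat x_t^\top\Sigma\hat x_t\Big)=\frac12\sum_t\hat x_t^\top\mu_t+\frac12\sum_t\hat x_t^\top(\mu_t-\Sigma\hat x_t).
$$

Divide by $N$. By (A7) and the law of large numbers on the second side, the first sum on the right tends to $\int\operatorname{tr}(VM_\lambda Z(\lambda))\,d\nu$. By (A8), (A2), and the law of large numbers on the first side, the second sum tends to $\operatorname{tr}(VH)-E[d^\top Rd]$. Both statements hold in $L^1$, up to an error $C\theta^{n/2}$. The average of $\ell(\hat x^i,\xi^i)$ tends to $E\ell(X,\xi)$. Since

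$$
u(R,H)=\operatorname{tr}(VH)-\tfrac12E[d^\top Rd]-E\ell(X,\xi),
$$

we obtain

$$
E|J_N(\hat x)-U|\le C\theta^{n/2}+o(1).\tag{A11}
$$

Together with (A9) and (A10), this proves Part 3. $\square$

### Proof of Theorem 2

Use the preceding construction with $b=1$ and $\tilde h^0=h^0$. Estimate (A11) does not rely on Step 4, so we may choose $n=O(\log(1/\varepsilon))$ such that its error is below $\varepsilon/2$.

Nonanticipative functions that are bounded, and Lipschitz in $h$ uniformly in $\xi$, are dense among the nonanticipative functions in $L^2$. Let $L_l$ be the Lipschitz constant of $f^l$, and put $\delta_l=\limsup_N\|\tilde h^l-h^l\|$. Each $h^l$ has exactly the law used in (3). Thus (7) and (A6) give

$$
\delta_0=0,\qquad\delta_{l+1}\le C\big(L_l\delta_l+\|f^l-w\|\big),\qquad\limsup_N\|\tilde x-\hat x\|\le L_n\delta_n+\|f^n-X\| .
$$

Choose $f^n$ first, and then $f^{n-1},\dots,f^0$. At each step, take the approximation error small relative to the Lipschitz constants already fixed. This makes the last bound arbitrarily small, and (A10) completes the proof. $\square$

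### Proof of Corollary 1

Let $U_N(\pi)$ be the optimal expected utility per asset with covariance matrix $\Sigma$ and the modified function $\ell$. It is convex in $\pi$ and converges to $U(\pi)$ by Theorem 1.

For a small fixed $\epsilon>0$, the policy $x^i_t=-\epsilon\beta(\xi^i_1)^\top\pi_t$ shows that $U(\pi)\ge|\pi|^2/C-C$. Hence $U$ has a minimizer $\pi^*$. Let $X$ and $x^N$ be the corresponding optimal policies. Strong concavity and Part 1 of Theorem 1 give, for every $\delta\in\mathbb R^{k\times T}$,

$$
U(\pi^*+\delta)\le U(\pi^*)-\sum_t\delta_t^\top E[\beta X_t]+C|\delta|^2 .
$$

Minimality then forces $E[\beta X_t]=0$.

For the upper bound, note that

$$
-\tfrac12|B^\top x_t|^2\le-\pi_t^{*\top}B^\top x_t+\tfrac12|\pi^*_t|^2 .
$$

The optimal utility per asset with the added factors is therefore at most $U_N(\pi^*)+|\pi^*|^2/(2N)$.

For the lower bound, let $Q$ be the orthogonal projection onto the columns of $B$, which is known at date $1$. We have $B^\top B/N\to E[\beta\beta^\top]\succ0$ and $N^{-1}\sum_i\beta(\xi_1^i)X_t(\xi^i,h^i)\to0$ in probability. Part 1 of Theorem 1 and uniform integrability then give $\|Qx^N\|\to0$. The adapted policy $(I-Q)x^N$ has no factor exposure, so its utility with the added factors equals its utility in the modified problem. By (A10), the latter converges to $U(\pi^*)$. $\square$
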